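\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\dn}{\downarrow}
\newcommand{\OY}{\overline{Y}}
\newcommand{\eqdef}{\stackrel{\text{\rm\tiny def}}{=}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\epi}{epi}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

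\title{\bf A short proof of the geometric characterization for strong minima of nuclear norm minimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} Fadili, Nghia, and Phan characterized strong minima of nuclear norm minimization problems by a tangent cone condition at a single dual certificate. We give a short, self-contained proof of their theorem, with all four of its equivalent statements and no added assumption. The tools are the singular value decomposition and the separation of convex sets. No second order variational analysis and no earlier error bound is used. The same method also gives their characterization for general convex problems with linear constraints.}
\end{quote}

\section{Introduction}

A minimizer is called \emph{strong} when the cost of nearby feasible points grows at least quadratically with their distance to it. This property underlies many stability estimates and convergence rates. It is classically studied through second order optimality conditions \cite{BZ82,BCS99,BS00}. Here we study it for the \emph{nuclear norm minimization problem}
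\begin{equation}\label{NNM}
\min_{X\in\R^{n_1\times n_2}}\quad\|X\|_*\quad\mbox{subject to}\quad\Phi X=M_0,
\end{equation}
with a linear operator $\Phi:\R^{n_1\times n_2}\to\R^m$ and a vector $M_0\in\R^m$. This is the standard convex model for low-rank recovery \cite{CR09,RFP10}, and its strong solutions are recovered robustly from noisy data \cite{FNT23}.

The main theorem of Fadili, Nghia, and Phan \cite[Theorem~5.2]{FNP23} says that a solution $X_0$ of \eqref{NNM} is strong exactly when some \emph{dual certificate} $\OY\in\Img\Phi^*\cap\partial\|X_0\|_*$ satisfies
\begin{equation}\label{Geo}
\Ker\Phi\cap T_{N_\B(\OY)}(X_0)=\{0\}.
\end{equation}
Here $\B$ is the unit ball of the spectral norm, and $N$ and $T$ denote normal and tangent cones. Moreover, one may take for $\OY$ any certificate with the fewest singular values equal to $1$.

Conditions of this kind also appear in neighboring questions. Han, Sun, and Zhang \cite{HSZ15} and Cui and Sun \cite{CS18} had earlier related primal second order sufficient conditions to dual strict constraint qualifications, for semidefinite and nuclear norm problems respectively. He, Kan, and Song \cite{HKS23} give the polar form of \eqref{Geo} and connect it with calmness. Replacing the tangent cone by the radial cone characterizes solution uniqueness \cite{FNP24}, and a larger tangent cone characterizes isolated calmness of the solution mapping \cite{NPVV26}.

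To our knowledge, the only proof of the theorem itself is the original one, which has three stages. First, the no-gap second order conditions of \cite{BCS99,BS00} are turned, by means of second subderivatives, into a geometric condition involving all multipliers \cite[Theorems~2.4 and~3.5]{FNP23}. Second, this is applied to the nuclear norm. That requires its second order regularity \cite{CDZ17}, the metric subregularity of its subdifferential \cite{ZS17}, and formulas for its tangent and critical cones. Third, a single certificate is extracted by Zorn's lemma and the surjectivity of isometries of compact metric spaces. We ask whether the theorem can be proved without these tools.

\medskip
{\bf Our contribution.} We show that it can. The main step is the necessity of the geometric condition. Given a feasible direction $W$, we replace the quadratic lower bound for the cost by its tangent plane at $X_0+tW$, separate, and let $t\dn0$. This produces a certificate $Y$ such that the nuclear norm cannot agree with $\la Y,\cdot\ra$ along any parabola $X_0+tW+t^2Z$ (Lemma~\ref{Nec}). On the other hand, the two functions agree on $N_\B(Y)$. If $W$ is tangent to this cone, completing a square shows that the cone contains such a parabola (Lemma~\ref{Par}). These two observations replace the no-gap theory and second order regularity.

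Sufficiency follows from one sum of squares identity, which gives both the description of $N_\B(Y)$ and the error bound that is needed (Lemma~\ref{Gap}). The single certificate comes from a dimension count (Lemma~\ref{Min}).

The proof is contained in Sections~3 and~4. Section~5 is not needed for it. There we show that the same method yields the general characterization \cite[Theorem~3.5]{FNP23}, also in a form with one multiplier.

\section{Preliminaries}

Let $\XX$ be a Euclidean space with norm $|\cdot|$. The \emph{tangent cone} to a closed set $A\subset\XX$ at $x_0\in A$ is
\[
T_A(x_0)\eqdef\{w\in\XX\mid\exists\,t_k\dn0,\ w_k\to w\ \mbox{with}\ x_0+t_kw_k\in A\}.
\]
Throughout, $g:\XX\to\R$ is a convex function, hence locally Lipschitz, and $x_0$ is a point of a closed convex set $\Omega\subset\XX$. We consider the problem
\begin{equation}\label{P}
\min_{x\in\XX}\quad g(x)\quad\mbox{subject to}\quad x\in\Omega.
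\end{equation}
Its \emph{dual certificates} at $x_0$ form the convex set
\[
\Delta(x_0)\eqdef\{y\in\partial g(x_0)\mid\la y,x-x_0\ra\ge0\ \mbox{for all}\ x\in\Omega\}.
\]
For $y\in\partial g(x_0)$ we write
\begin{equation}\label{F}
F(y)\eqdef(\partial g)^{-1}(y)=\{x\in\XX\mid g(x)=g(x_0)+\la y,x-x_0\ra\}.
\end{equation}

\begin{Definition}[Strong solutions and quadratic growth]
The point $x_0$ is a \emph{strong solution} of \eqref{P} with modulus $c>0$ if, for some $\ve>0$,
\begin{equation}\label{Strong}
g(x)-g(x_0)\ge c|x-x_0|^2\quad\mbox{whenever $x\in\Omega$ and $|x-x_0|\le\ve$}.
\end{equation}
The function $g$ has \emph{quadratic growth} at $x_0$ for $y\in\partial g(x_0)$ if, for some $\kappa>0$,
\[
g(x)-g(x_0)-\la y,x-x_0\ra\ge\kappa\dist(x;F(y))^2\quad\mbox{for all $x\in\XX$ near $x_0$}.
\]
\end{Definition}

We use the separation theorem in the following standard form.

\begin{Fact}[Sandwich property]\label{Sand}
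If an affine function $a$ satisfies $a\le g$ on $\Omega$, then there is an affine function $b$ with $a\le b$ on $\Omega$ and $b\le g$ on $\XX$.
\end{Fact}

Indeed, the nonempty convex sets $\{(x,\alpha)\mid\alpha>g(x)\}$ and $\{(x,a(x))\mid x\in\Omega\}$ are disjoint, so a hyperplane separates them \cite[Theorem~11.3]{R70}. It is not vertical, because the first set projects onto $\XX$. Hence it is the graph of the required $b$. Taking $a\equiv g(x_0)$ shows that $\Delta(x_0)\neq\emptyset$ when $x_0$ solves \eqref{P}, since the gradient of $b$ is then a dual certificate.

Matrices carry the trace inner product, so $|\cdot|$ is the Frobenius norm. We write $\|\cdot\|$ for the spectral norm. The nuclear norm, which is the sum of the singular values, is the support function of $\B\eqdef\{Y\in\R^{n_1\times n_2}\mid\|Y\|\le1\}$. Its subgradients therefore lie in $\B$, and for $Y\in\B$ the normal cone to $\B$ is
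\begin{equation}\label{NB}
N_\B(Y)=\{X\mid\|X\|_*=\la Y,X\ra\}=(\partial\|\cdot\|_*)^{-1}(Y).
\end{equation}

\section{Two lemmas on strong minima of convex optimization problems}

The first lemma is the usual compactness argument behind sufficient conditions; compare \cite[Lemma~3.2 and Theorem~3.3]{FNP23}.

\begin{Lemma}[Sufficient condition for strong minima]\label{Suf}
Suppose that $g$ has quadratic growth at $x_0$ for every $y\in\Delta(x_0)$. If $x_0$ is not a strong solution of \eqref{P}, then some unit vector $w\in T_\Omega(x_0)$ satisfies
\[
w\in T_{F(y)}(x_0)\quad\mbox{and}\quad\la y,w\ra=0\qquad\mbox{for all}\quad y\in\Delta(x_0).
\]
\end{Lemma}

\begin{proof}[\bf Proof]
There are points $x_k=x_0+t_kw_k\in\Omega$ with $t_k\dn0$, $|w_k|=1$, and $g(x_k)-g(x_0)<t_k^2/k$. We may assume that $w_k\to w$, and then $w\in T_\Omega(x_0)$. For each $y\in\Delta(x_0)$ there is $\kappa>0$ such that, for large $k$,
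\[
t_k\la y,w_k\ra+\kappa\dist(x_k;F(y))^2\le g(x_k)-g(x_0)<t_k^2/k.
\]
Both terms on the left are nonnegative. Hence $\la y,w\ra=0$ and $\dist(x_k;F(y))=o(t_k)$. The latter gives $w\in T_{F(y)}(x_0)$.
\end{proof}

The second lemma is the main step. It assumes nothing about $g$ beyond convexity.

\begin{Lemma}[Necessary condition for strong minima]\label{Nec}
Let $x_0$ be a strong solution of \eqref{P} with modulus $c$, and let $w$ be a unit vector with $x_0+tw\in\Omega$ for small $t>0$. Then there is $y\in\Delta(x_0)$ such that
\begin{equation}\label{Low}
\limsup_{t\dn0}\frac{g(x_0+tw+t^2z)-g(x_0)}{t^2}\ge c+\la y,z\ra\qquad\mbox{for all}\quad z\in\XX.
\end{equation}
\end{Lemma}

\begin{proof}[\bf Proof]
After a translation, $x_0=0$ and $g(0)=0$. Take $\ve$ from \eqref{Strong}. For $0<t\le\ve/2$ consider the affine function
\[
a_t(x)\eqdef c\big(2t\la w,x\ra-t^2\big)=c|x|^2-c|x-tw|^2.
\]
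We have $a_t\le g$ on $\Omega$. For $|x|\le\ve$ this follows from \eqref{Strong}. For $|x|>\ve$, convexity and \eqref{Strong} at the point $\ve x/|x|\in\Omega$ give $g(x)\ge c\ve|x|\ge a_t(x)$. By Fact~\ref{Sand}, there is an affine function $b_t=\beta_t+\la y_t,\cdot\ra$ with
\begin{equation}\label{ab}
a_t\le b_t\ \mbox{ on }\ \Omega\qquad\mbox{and}\qquad b_t\le g\ \mbox{ on }\ \XX.
\end{equation}
Evaluating at $0$ gives $-ct^2\le\beta_t\le0$. It follows that $|y_t|\le\max_{|x|\le1}g(x)+ct^2$, so $y_t\to y$ along some sequence $t=t_k\dn0$. In the limit, \eqref{ab} reads $0\le\la y,\cdot\ra$ on $\Omega$ and $\la y,\cdot\ra\le g$ on $\XX$. Thus $y\in\Delta(0)$.

Finally, for any $z\in\XX$ and small $t$, we have $tw\in\Omega$, and \eqref{ab} gives
\[
g(tw+t^2z)\ge b_t(tw)+t^2\la y_t,z\ra\ge a_t(tw)+t^2\la y_t,z\ra=t^2\big(c+\la y_t,z\ra\big).
\]
Dividing by $t^2$ and letting $t=t_k\dn0$ proves \eqref{Low}.
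\end{proof}

\begin{Remark}
Testing optimality along parabolas goes back to Ben-Tal and Zowe \cite{BZ82}. Inequality \eqref{Low} is a convex counterpart of the dual second order necessary conditions in \cite{BCS99,BS00}. Those are obtained by forming second order tangent sets and then dualizing. Here we separate at fixed $t$ and pass to the limit afterwards, so no second order object has to be defined.
\end{Remark}

\section{Strong minima of nuclear norm minimization problems}

For $Y\in\B$ the matrix $\Id-Y^TY$ is positive semidefinite. Put
\[
E(Y)\eqdef\Ker(\Id-Y^TY)=\{v\in\R^{n_2}\mid|Yv|=|v|\}\qquad\mbox{and}\qquad p(Y)\eqdef\dim E(Y).
\]
Thus $p(Y)$ counts the singular values of $Y$ equal to $1$. For a subspace $E\subset\R^{n_2}$, let $\Sym_+(E)$ be the cone of symmetric positive semidefinite $n_2\times n_2$ matrices with range in $E$.

\begin{Lemma}[Normal cones and quadratic growth]\label{Gap}
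For each $Y\in\B$ we have
\begin{equation}\label{Face}
N_\B(Y)=\{YS\mid S\in\Sym_+(E(Y))\},
\end{equation}
and there is $\gamma>0$ such that
\begin{equation}\label{EB}
\dist(X;N_\B(Y))^2\le\gamma\,\|X\|_*\big(\|X\|_*-\la Y,X\ra\big)\qquad\mbox{for all}\quad X\in\R^{n_1\times n_2}.
\end{equation}
In particular, the nuclear norm has quadratic growth at every point for every subgradient.
\end{Lemma}

\begin{proof}[\bf Proof]
Take a singular value decomposition $X=U\Sigma V^T$ with $\Sigma$ square, and set $L=U\Sigma^{1/2}$ and $R=V\Sigma^{1/2}$. Then $X=LR^T$ and $|L|^2=|R|^2=\|X\|_*$. Let $Q$ be obtained by projecting the columns of $R$ orthogonally onto $E(Y)$. Let $\delta\in(0,1]$ be a lower bound for the positive eigenvalues of $\Id-Y^TY$. Since $\la Y,X\ra=\la L,YR\ra$,
\[
2\big(\|X\|_*-\la Y,X\ra\big)=|L-YR|^2+\la R,(\Id-Y^TY)R\ra\ge\delta\big(|L-YR|^2+|R-Q|^2\big).
\]
We also have
\[
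X-YQQ^T=(L-YR)R^T+Y(R-Q)R^T+YQ(R-Q)^T.
\]
Using $\|Y\|\le1$, $|Q|\le|R|$, and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{EB2}
|X-YQQ^T|^2\le|R|^2\big(|L-YR|+2|R-Q|\big)^2\le\frac{10}{\delta}\,\|X\|_*\big(\|X\|_*-\la Y,X\ra\big).
\end{equation}
Note that $QQ^T\in\Sym_+(E(Y))$. If $X\in N_\B(Y)$, the right-hand side of \eqref{EB2} vanishes, which proves ``$\subset$'' in \eqref{Face}. Conversely, each $v\in E(Y)$ satisfies $\|Yvv^T\|_*=|v|^2=\la Y,Yvv^T\ra$. So the convex cone $N_\B(Y)$ contains all sums of such matrices $Yvv^T$, which proves ``$\supset$''. Now \eqref{EB} follows from \eqref{EB2}. The last assertion follows from \eqref{NB} and \eqref{EB}, as $\|X\|_*$ is locally bounded.
\end{proof}

\begin{Lemma}[Parabolas in normal cones]\label{Par}
Let $Y\in\B$, $X_0\in N_\B(Y)$, and $W\in T_{N_\B(Y)}(X_0)$. Then there is a matrix $Z$ with $X_0+tW+t^2Z\in N_\B(Y)$ for all $t\ge0$.
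\end{Lemma}

\begin{proof}[\bf Proof]
As $Y$ is isometric on $E(Y)$, formula \eqref{Face} shows that $N_\B(Y)$ is the image under a linear isometry of the cone $\Sym^p_+$ of symmetric positive semidefinite matrices of order $p=p(Y)$. It is thus enough to prove the statement for $\Sym^p_+$, the case $p=0$ being trivial.

So let $X_0\in\Sym_+^p$ and $W\in T_{\Sym^p_+}(X_0)$. Let $\lambda>0$ be a lower bound for the positive eigenvalues of $X_0$, and set $Z=\lambda^{-1}\|W\|^2\,\Id$. Split any $v\in\R^p$ as $v=v_0+v_1$ with $v_0\in\Ker X_0$ and $v_1\in\Img X_0$. Since $v_0^T(S-X_0)v_0\ge0$ for all $S\in\Sym^p_+$, we have $v_0^TWv_0\ge0$. As $W$ is symmetric,
\[
v^TWv=v_0^TWv_0+v_1^TW(v+v_0)\ge-2\|W\|\,|v_1|\,|v|.
\]
Therefore, for $t\ge0$,
\[
v^T(X_0+tW+t^2Z)v\ge\lambda|v_1|^2-2t\|W\|\,|v_1|\,|v|+\lambda^{-1}t^2\|W\|^2|v|^2=\lambda^{-1}\big(\lambda|v_1|-t\|W\|\,|v|\big)^2\ge0.\qedhere
\]
\end{proof}

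\begin{Lemma}[The smallest normal cone]\label{Min}
If $\OY$ minimizes $p(\cdot)$ over a convex set $\Delta\subset\B$, then $N_\B(\OY)\subset N_\B(Y)$ for all $Y\in\Delta$.
\end{Lemma}

\begin{proof}[\bf Proof]
Let $Y'=\frac12(Y+\OY)\in\Delta$. For $v\in E(Y')$ the parallelogram law gives
\[
|Yv-\OY v|^2=2|Yv|^2+2|\OY v|^2-4|v|^2\le0.
\]
Hence $Y$, $\OY$, and $Y'$ agree on $E(Y')$, and so $E(Y')\subset E(Y)\cap E(\OY)$. The minimality of $p(\OY)$ forces $E(Y')=E(\OY)$. Thus $E(\OY)\subset E(Y)$ and $Y=\OY$ on $E(\OY)$. The inclusion follows from \eqref{Face}.
\end{proof}

We can now prove the theorem of Fadili, Nghia, and Phan \cite[Theorem~5.2]{FNP23}.

\begin{Theorem}[Geometric characterizations for strong solutions of problem \eqref{NNM}]\label{Main}
Let $X_0$ solve problem \eqref{NNM}, and put
\[
\Delta(X_0)=\Img\Phi^*\cap\partial\|X_0\|_*\qquad\mbox{and}\qquad q(X_0)\eqdef\min\{p(Y)\mid Y\in\Delta(X_0)\}.
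\]
Then the four statements below are equivalent.
\begin{enumerate}
\item[{\bf(i)}] The solution $X_0$ is strong.
\item[{\bf(ii)}] $\bigcap_{Y\in\Delta(X_0)}\big[\Ker\Phi\cap T_{N_\B(Y)}(X_0)\big]=\{0\}$.
\item[{\bf(iii)}] $\Ker\Phi\cap T_{N_\B(\OY)}(X_0)=\{0\}$ for some $\OY\in\Delta(X_0)$.
\item[{\bf(iv)}] $\Ker\Phi\cap T_{N_\B(\OY)}(X_0)=\{0\}$ for every $\OY\in\Delta(X_0)$ with $p(\OY)=q(X_0)$.
\end{enumerate}
\end{Theorem}

\begin{proof}[\bf Proof]
Problem \eqref{NNM} is problem \eqref{P} with $g=\|\cdot\|_*$ and $\Omega=X_0+\Ker\Phi$. In this case $T_\Omega(X_0)=\Ker\Phi$ and $F(Y)=N_\B(Y)$. Since $\Img\Phi^*=(\Ker\Phi)^\perp$, the set $\Delta(X_0)$ is the one of Section~2. It is therefore convex and nonempty, and $q(X_0)$ is attained.

If $\OY\in\Delta(X_0)$ and $p(\OY)=q(X_0)$, Lemma~\ref{Min} shows that the intersection in (ii) equals $\Ker\Phi\cap T_{N_\B(\OY)}(X_0)$. This gives [(ii)$\Rightarrow$(iv)], while [(iv)$\Rightarrow$(iii)$\Rightarrow$(ii)] is immediate. Lemmas~\ref{Gap} and~\ref{Suf} give [(ii)$\Rightarrow$(i)].

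For [(i)$\Rightarrow$(ii)], let $X_0$ be strong with modulus $c>0$, and suppose that the cone on the left of (ii) contains some $W$ with $|W|=1$. Take the certificate $Y\in\Delta(X_0)$ that Lemma~\ref{Nec} provides for $W$. Since $W\in T_{N_\B(Y)}(X_0)$, Lemma~\ref{Par} gives $Z$ with $X_0+tW+t^2Z\in N_\B(Y)$ for all $t\ge0$. By \eqref{NB} and $\la Y,W\ra=0$,
\[
\|X_0+tW+t^2Z\|_*=\la Y,X_0+tW+t^2Z\ra=\|X_0\|_*+t^2\la Y,Z\ra.
\]
Then \eqref{Low} reads $\la Y,Z\ra\ge c+\la Y,Z\ra$, a contradiction.
\end{proof}

\begin{Remark}[Origin of the ingredients]
Formula \eqref{Face} is known; see \cite{W92} and \cite[Proposition~10]{ZS17}. So is the quadratic growth of the nuclear norm; see \cite{CDZ17}, or \cite[Proposition~11]{ZS17} together with \cite{AG08}. Our derivation of both uses the familiar balanced factorization $X=LR^T$; see, e.g., \cite{RFP10}. Lemma~\ref{Par} is an elementary fragment of the second order geometry of the semidefinite cone \cite{BS00,S97}. The idea of averaging two certificates is already in the proof of \cite[Theorem~5.2]{FNP23}, where it is applied to second subderivatives. Combining it with a dimension count is the usual argument for maximal complementarity in semidefinite programming; see, e.g., \cite{GS98}. None of these results was assumed above.
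\end{Remark}

\section{Strong minima of convex problems with linear constraints}

We return to a general convex $g:\XX\to\R$ and take $\Omega=\{x\mid\Phi x\in K\}$, with $\Phi$ linear and $K$ a convex polyhedron. By the calculus of polyhedral sets, $T_\Omega(x_0)=\{w\mid\Phi w\in T_K(\Phi x_0)\}$, and each $w$ in this cone satisfies $x_0+tw\in\Omega$ for small $t>0$. Moreover, $\Delta(x_0)$ consists of the vectors $-\Phi^*\lambda\in\partial g(x_0)$ with $\lambda\in N_K(\Phi x_0)$, that is, with $\lambda$ a Lagrange multiplier. The \emph{critical cone} is
\[
C(x_0)\eqdef\{w\in T_\Omega(x_0)\mid dg(x_0)(w)=0\},
\]
where $dg(x_0)$ is the directional derivative.

Put $e_0=(x_0,g(x_0))$. Up to a factor $\frac12$ in the parametrization, the definition of \emph{second order regularity} of $g$ at $x_0$ \cite[Definition~3.85]{BS00} requires the following, which is all we use. If $e_0+t_kd+t_k^2r_k\in\epi g$ with $t_k\dn0$ and $t_kr_k\to0$, then
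\begin{equation}\label{SOR}
\dist(r_k;\mathcal T(d))\to0,\quad\mbox{where}\quad\mathcal T(d)\eqdef\{r\mid\dist(e_0+td+t^2r;\epi g)=o(t^2)\mbox{ as }t\dn0\}.
\end{equation}
The first assertion of the next theorem is \cite[Theorem~3.5]{FNP23}.

\begin{Theorem}[Geometric characterization under linear constraints]\label{Gen}
Suppose that $\Delta(x_0)\ne\emptyset$, that $g$ is second order regular at $x_0$, and that $g$ has quadratic growth at $x_0$ for every $y\in\Delta(x_0)$. Then $x_0$ is a strong solution of \eqref{P} if and only if
\begin{equation}\label{Char}
C(x_0)\cap\bigcap_{y\in\Delta(x_0)}T_{F(y)}(x_0)=\{0\}.
\end{equation}
Moreover, $\bigcap_{y\in\Delta(x_0)}T_{F(y)}(x_0)=T_{F(\bar y)}(x_0)$ for every $\bar y$ in the relative interior of $\Delta(x_0)$.
\end{Theorem}

\begin{proof}[\bf Proof]
If $y\in\Delta(x_0)$ and $w\in T_{F(y)}(x_0)$, there are $t_k\dn0$ and $w_k\to w$ with
\begin{equation}\label{Lin}
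g(x_0+t_kw_k)=g(x_0)+t_k\la y,w_k\ra.
\end{equation}
As $g$ is locally Lipschitz, this gives $dg(x_0)(w)=\la y,w\ra$. The sufficiency of \eqref{Char} now follows from Lemma~\ref{Suf}.

Conversely, let $x_0$ be strong with modulus $c$, and suppose that the left-hand side of \eqref{Char} contains a unit vector $w$. Take $y$ from Lemma~\ref{Nec} and sequences as in \eqref{Lin}. Note that $\la y,w\ra=dg(x_0)(w)=0$. Set
\[
d=(w,0),\qquad z_k=(w_k-w)/t_k,\qquad r_k=(z_k,\la y,z_k\ra).
\]
Then $t_kr_k\to0$, and $e_0+t_kd+t_k^2r_k\in\epi g$ by \eqref{Lin}. The linear form $(z,\zeta)\mapsto\zeta-\la y,z\ra$ vanishes at each $r_k$. So \eqref{SOR} yields some $(z,\zeta)\in\mathcal T(d)$ with $\zeta<c+\la y,z\ra$. By Lipschitz continuity, $g(x_0+tw+t^2z)\le g(x_0)+t^2\zeta+o(t^2)$. This contradicts \eqref{Low}.

Finally, given $y\in\Delta(x_0)$, write $\bar y=\theta y+(1-\theta)y'$ with $\theta\in(0,1)$ and $y'\in\Delta(x_0)$. At a point of $F(\bar y)$, this convex combination of the subgradient inequalities for $y$ and $y'$ is an equality, so both are equalities. Hence $F(\bar y)\subset F(y)$ by \eqref{F}, which proves the last assertion.
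\end{proof}

Quadratic growth alone does not make the geometric condition necessary. Some further property, such as Lemma~\ref{Par} or \eqref{SOR}, has to enter the proof.

\begin{Example}[A tangent direction without a parabola]
On $\R^2$ let
\[
g(x)=\big(\max\{0,|x_1|^{3/2}-x_2\}\big)^{4/3}\qquad\mbox{and}\qquad\Omega=\R\times\{0\}.
\]
The function $g$ is convex and $g(x_1,0)=x_1^2$, so the origin is a strong solution. We have $\Delta(0)=\partial g(0)=\{0\}$ and $F(0)=\{x\mid x_2\ge|x_1|^{3/2}\}$. Near the origin, $\dist(x;F(0))^2\le g(x)^{3/2}\le g(x)$, so $g$ has quadratic growth there. However, $C(0)=\Omega\subset T_{F(0)}(0)$, and \eqref{Char} fails.
\end{Example}

\end{document}
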